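\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Generic Calibration Maps Separate Signal from Unknown Bias\\ in Ensemble-Based Debiasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble-based debiasing removes a dataset bias by dividing out a bias-only model. When the bias is unknown, that model also absorbs part of the signal, and in the worst case no amount of training data reveals how much. In this paper, we show that this worst case is exceptional. We study binary classification in which the Bayes logit is a sum of cues, each given by an unknown score followed by an unknown calibration map. For almost every choice of the maps, any ensemble that reproduces the Bayes logit assigns each cue entirely to one expert, provided that its calibrators are mildly regular and its scores overlap and come from a class of finite VC-type dimension $d$. This covers ReLU networks of every size. We then give a finite-sample guarantee for bounded maps of bounded variation, perturbed by random offsets $\pm\sigma$ on $L$ bins. If the true scores lie in the class, overlap and are informative, then training scores and calibrators jointly recovers every cue from one environment, with no bias features. For conditionally independent cues, any bounded weak model that is closer to the biases than to the signal by a fixed margin then yields the debiased predictor. At constant accuracy, with $L$ of order $d\log d$ and $1/d\le\sigma\le1/20$, this takes $\tilde O(d/\sigma^2)$ samples, which is optimal up to logarithmic factors. The guarantees are statistical and do not address computation.
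\end{abstract}

\section{Introduction}

Classifiers often rely on \emph{dataset bias}, a feature that predicts the label only because of how the training data were collected. Word overlap and annotation artifacts in natural language inference are well-known examples~\cite{mccoy,guru}. A model that uses such a feature can fail when the correlation changes.

\emph{Ensemble-based debiasing} (EBD) methods~\cite{clark19,he,mahabadi} write the predictor as a product of a main model and a bias-only model, and keep the main model at test time. Xiong et al.~\cite{xiong} showed that miscalibration of the bias-only model damages the result, and proposed to calibrate it before debiasing. Calibration, however, cannot make a model depend on the bias alone. When the bias is unknown, one uses a weak model trained on the whole input~\cite{utama,sanh}. Such a model also learns some signal, which is then divided out together with the bias. The basic question is therefore whether the training distribution determines the split between signal and bias at all. In general it does not, even for two Gaussian features.

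In this paper, we show that calibration maps generically determine the split. Suppose that the signal and each bias can be ranked correctly by some network, so that each of these \emph{cues} is a network score followed by a calibration map. A calibration map has infinitely many degrees of freedom, while a network has finitely many. An ensemble therefore cannot match the fine detail of a generic map by tuning its networks. Its calibrators must be able to express essentially every function of that cue, including two-valued ones. A two-valued function cannot be shared additively between experts whose scores can vary separately, so the whole cue must belong to one expert.

This analysis leads to a framework of \textbf{Jo}int modeling and \textbf{Ca}librating followed by \textbf{D}ebiasing, or JoCaD. The weak model is no longer divided out. It only indicates which of the recovered experts is the signal, so the signal that it has absorbed adds no term to the error.

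Our main contributions, all for binary labels and an additive Bayes logit, are as follows.
\begin{itemize}
\item We prove that, for almost every choice of calibration maps, an exact ensemble of regular experts with overlapping scores of finite ranking dimension never splits a cue (Theorem~\ref{thm:id}). Under small random offsets of the maps, this conclusion is stable (Theorem~\ref{thm:stable}).
\item In this smoothed model, with realizable, overlapping and informative scores, JoCaD recovers the cues from polynomially many samples. With conditional independence and a weak model that leans toward the biases, it recovers the debiased predictor (Theorem~\ref{thm:learn}). To our knowledge, this is the first such guarantee for general nonlinear classes from a single environment without bias features or auxiliary variables.
\item We show that stability requires about as many random offsets as the dimension of the class, and that in this regime our sample size is optimal up to logarithmic factors (Theorem~\ref{thm:lower}).
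\end{itemize}

\section{Related Work}

\paragraph{Debiasing with unknown bias.} The closest method is the mixed capacity ensemble of Clark et al.~\cite{clark20}. It trains two models jointly, with affine calibration layers, and encourages them to be conditionally independent. Its authors report that freezing a separately trained weak model performs poorly, and attribute this to the weak model learning more than the bias. The idea of joint training with a dependence constraint is theirs; their work gives no recovery theorem. Existing guarantees use observed nuisance variables~\cite{puli}, auxiliary variables~\cite{lin} or several environments, as in the linear-Gaussian rates of~\cite{zhou}. Lin et al.~\cite{lin} prove that one environment cannot reveal which of two features is the invariant one. We use the weak model to resolve this ambiguity and for nothing else.

\paragraph{Identifiability.} Independence alone does not identify nonlinearly mixed factors~\cite{hp}. Positive results use auxiliary variables~\cite{hst}, piecewise affine mixing of Gaussian mixtures~\cite{kivva}, or axis-aligned discontinuities of the density~\cite{barin}. The last shares our view that irregularities can mark the true coordinates. Additive decompositions are known to be identifiable under suitable conditions for linear scores~\cite{yuan} and for smooth invertible decoders~\cite{lachapelle}, and network weights for suitable activation functions~\cite{vb,kohn}. We observe a single scalar logit, and our scores need not be smooth, algebraic or part of an invertible map.

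\paragraph{Techniques.} Comparing the dimension of a family with that of a perturbation is the method of prevalence arguments~\cite{syc}, and our quantitative model is a smoothed analysis~\cite{st}. Lemma~\ref{lem:two} is a variant of the Friedgut--Kalai--Naor theorem~\cite{fkn,jow} for dependent summands. The sample lower bound uses the standard second-moment method, as in~\cite{paninski}.

\section{Formalization of EBD with Unknown Bias}

Let $Y\in\{0,1\}$ be balanced, and let $\mu$ be the law of the input $X$ given $Y=0$. For functions of $x$, the symbols $\E$, $\Var$ and $\|\cdot\|$ refer to $L^2(\mu)$, and equalities hold $\mu$-almost everywhere. Let $\Lambda(x)$ be the logit of $\mathbb P(Y=1\mid X=x)$, so that class $1$ has law $e^\Lambda\mu$.

The input consists of $m\ge2$ hidden cues: the signal $X^1$ and the biases $X^2,\dots,X^m$. If they are conditionally independent given $Y$, as is assumed in~\cite{clark19,xiong}, then $\Lambda=\sum_k\Lambda_k$, where $\Lambda_k$ is the logit of $\mathbb P(Y=1\mid X^k)$. The goal of debiasing is to learn $\Lambda_1$.

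We suppose that $\Lambda_k$ is a function of a real \emph{score} $f_k$, which depends only on $X^k$ and has no atoms under $\mu$. The rank $U_k(x)=\mu\{x':f_k(x')\le f_k(x)\}$ is uniform under $\mu$, and
\begin{equation}\label{eq:model}
\Lambda=\Phi-\log\E e^{\Phi},\qquad \Phi=\sum_{k=1}^m\Phi_k,\qquad \Phi_k=\varphi_k(U_k).
\end{equation}
We call $\varphi_k:[0,1]\to\mathbb R$ the \emph{calibration map} of cue $k$. Up to a constant, it is the reliability diagram of $f_k$, with ranks on one axis and logits on the other.

From now on~\eqref{eq:model} is our model, and conditional independence is assumed only where stated. We fix $\mu$ and the scores and let the maps vary. If the cues are independent under $\mu$, then they are conditionally independent given $Y$ for every choice of the maps, and $\Lambda_k=\Phi_k-\log\E e^{\Phi_k}$. The learner knows neither the scores nor the maps. It has a class $\F$ of candidate scores, which satisfies the usual measurability conditions.

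\begin{definition}[Ranking dimension]
The ranking dimension of $\F$ is the VC dimension of the sets $\{(x,x'):f(x)\le f(x')\}$, $f\in\F$.
\end{definition}

For a ReLU architecture with $w$ weights and depth $D$, it is $O(wD\log w)$, by the VC bound of~\cite{bhlm} applied to the network $f(x')-f(x)$.

\begin{definition}[Overlap]
Scores $g_1,\dots,g_r$ have overlap $c>0$ if their joint law under $\mu$ is at least $c$ times the product of their marginal laws.
\end{definition}

Conditionally independent scores have overlap $1$. A function on $\mathbb R$ is \emph{$M$-step} if it is constant on each of at most $M$ intervals $(t_{j-1},t_j]$ that partition $\mathbb R$.

\begin{definition}[Regular expert]
An expert on a score $g$ is a function $h=a(g)$. It is regular if there is $\beta>0$ such that, for all large $M$, some $M$-step function $a_M$ with $|a_M|\le M$ satisfies $\|h-a_M(g)\|\le M^{-\beta}$.
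\end{definition}

Every calibrator of bounded variation gives a regular expert, and so does every H\"older function of the rank of $g$.

\section{Analysis of the Ensemble}

We begin with the obstacle. Let $X=(X^1,X^2)$ have law $N((y,y),I)$ given $Y=y$, so that $\Lambda=X^1+X^2-1$. Suppose that a weak model learns the score $X^1+3X^2$, which is mostly bias. After perfect calibration its logit is $0.4X^1+1.2X^2$ plus a constant. Debiasing leaves $0.6X^1-0.2X^2$, which still depends on the bias. With suitable intercepts, these two experts are calibrated, conditionally independent and jointly Bayes optimal, just like the true cues. Every rotation of the plane gives such a pair, and changing the temperatures of the cues does not remove the ambiguity.

\subsection{Identifiability}

The first theorem shows that the ambiguity disappears for almost every choice of maps. We say that the maps are drawn from a \emph{nondegenerate prior} if
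\[
\varphi_k=\varphi_k^0+\sum_{j\ge1}\xi_{kj}e_{kj},
\]
where $\varphi_k^0\in L^2[0,1]$ is fixed, $(e_{kj})_j$ has dense span in $L^2[0,1]$, and the $\xi_{kj}$ are independent, each with a bounded density. We require that almost surely the series converge in $L^2$ and $\E e^\Phi<\infty$. Examples include independent Brownian motions and Gaussian processes with squared exponential kernel, with arbitrarily small amplitude and any bounded mean.

\begin{theorem}\label{thm:id}
Let $\F$ be a countable union of classes of finite ranking dimension. Fix $\mu$ and $f_1,\dots,f_m$, and draw the maps in~\eqref{eq:model} from a nondegenerate prior. Almost surely, the following holds. For all $r$, all $g_1,\dots,g_r\in\F$ with positive overlap, and all regular experts $h_i$ on $g_i$ with $\sum_ih_i=\Lambda$, there is a map $\pi:[m]\to[r]$ such that
\[
h_i=\sum_{k:\pi(k)=i}\Phi_k+\mathrm{const}\qquad\text{for every }i.
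\]
\end{theorem}

In particular, an exact ensemble of $m$ nonconstant experts is unique up to order and additive constants. One exists if the true scores lie in $\F$ and overlap, and the maps are H\"older. We may take $\F$ to be all ReLU networks of all sizes. Nothing is assumed about the dimension of the cues or the smoothness of their mixing in $X$.

\subsection{Stability}

For a quantitative statement we use a \emph{smoothed model}. An adversary chooses $\mu$, the scores, and maps $\varphi_k^0$ whose sup norm and total variation are at most $R$. Each map then receives independent uniform signs $\xi_{kj}\in\{\pm1\}$ on $L\ge2$ bins:
\begin{equation}\label{eq:smooth}
\varphi_k=\varphi_k^0+\sigma\sum_{j=1}^L\xi_{kj}\one_{I_j},\qquad I_j=\Big(\frac{j-1}L,\frac jL\Big],\qquad 0<\sigma\le1.
\end{equation}
Fix $c\in(0,1]$. We measure the failure of overlap for $g=(g_1,\dots,g_m)$ by
\[
\tau_N(g)=\sup\Big\{c\prod_i\E b_i(g_i)-\E\prod_ib_i(g_i)\;:\;b_i\text{ is $N$-step and $\{0,1\}$-valued}\Big\}.
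\]
This quantity is nonnegative, vanishes under overlap $c$, and can be estimated from data.

\begin{theorem}\label{thm:stable}
In the smoothed model, let $\F$ have ranking dimension at most $d$, where $d\ge1$. Let $M\ge L$ and $N=\lceil60mM\log M\rceil$. With probability at least $1-1/L$ over the signs, the following holds. For all $g\in\F^m$ and all $h_i=a_i(g_i)$ with $M$-step calibrators $|a_i|\le2R+2$, there is $\pi:[m]\to[m]$ such that
\[
\max_i\Var\Big(h_i-\sum_{k:\pi(k)=i}\Phi_k\Big)\le C\left(\sqrt{\frac{d\log M}{L}}+\frac{\Var(\sum_ih_i-\Lambda)}{\sigma^2}+\tau_N(g)\right).
\]
The constant $C$ depends only on $m$, $R$ and $c$.
\end{theorem}

The first term accounts for the offsets that the scores can imitate by themselves. The other two depend only on the training distribution. Thus in-distribution fit and overlap together control how much of any cue leaks between experts.

\section{The JoCaD Framework}

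Theorem~\ref{thm:stable} suggests that calibration should be part of training. The framework takes $n$ independent labeled examples, a resolution $M$, and constants $m,R,c$ and $v>0$. It does not use $L$ or $\sigma$. We put $\rho=(d+M)\log^2n/n$, and write $\widehat\E$, $\widehat\Var$ and $\hat\tau_N$ for the empirical versions computed on the examples with $Y=0$.

\subsection{Joint Modeling and Calibrating}

Choose scores $g_i\in\F$ and $M$-step calibrators $|a_i|\le2R+2$, and let $h_i=a_i(g_i)$. Minimize, to within $1/n$, the average training cross-entropy of the logit $\sum_{i=1}^mh_i$, subject to
\begin{equation}\label{eq:constraints}
\hat\tau_N(g)\le C_0\sqrt\rho,\qquad \widehat\Var(h_i)\ge v/2\quad\text{for all }i.
\end{equation}
Here $C_0$ is a sufficiently large constant depending on $m$ and $R$. The second constraint prevents one expert from taking several cues. If the problem is infeasible or undefined, return zero.

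\subsection{Debiasing}

Let $T$ be the logit of a weak model, fixed before the sample is drawn. Select the expert $h_i$ that maximizes $\widehat\Var(T-h_i)$, and output the main model
\[
\hat h=h_i-\log\widehat\E e^{h_i}.
\]
We say that $T$ \emph{leans toward the biases} if $|T|\le R$ and $\Var(T-\Phi_1)\ge\Var(T-\Phi_k)+v$ for all $k\ge2$. Some information of this kind is necessary, since relabeling the cues does not change the training distribution. The condition allows heavy leakage. For two independent cues of equal variance, $T=0.49\Phi_1+0.51\Phi_2$ satisfies it with suitable constants.

\subsection{Debiasing Performance}

\begin{theorem}\label{thm:learn}
In the setting of Theorem~\ref{thm:stable}, suppose that $f_1,\dots,f_m\in\F$ have overlap $c$ and that $2L\le M\le n$. Fix signs for which the conclusion of that theorem holds and $\Var\Phi_k\ge v$ for all $k$. Put
\[
\Delta=\sqrt{\frac{d\log M}L}+\frac{M^{-2}+\rho}{\sigma^2}+\sqrt\rho .
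\]
With probability at least $1-1/n$ over the sample, the following hold with $C=C(m,R,c,v)$.
\begin{enumerate}
\item[(a)] After reordering the experts, $\Var(h_k-\Phi_k)\le C\Delta$ for all $k$.
\item[(b)] If the cues are conditionally independent and $T$ leans toward the biases, then $\|\hat h-\Lambda_1\|^2\le C\Delta$. On every test distribution whose input law is at most $\Gamma\mu$, the cross-entropy of $\hat h$ exceeds that of $\Lambda_1$ by at most $\sqrt{C\Gamma\Delta}$.
\end{enumerate}
If the data instead have balanced labels, the same $\mu$, and a Bayes logit $\Lambda'$ with $|\Lambda'-\Lambda|\le\eta\le1$, then (a) holds with $\eta^2/\sigma^2$ added to $\Delta$.
\end{theorem}

Part (b) includes the test distributions in which the biases are made independent of the label or are reversed. For these, $\Gamma\le e^{m(2R+2)}$. To reach squared error $\varepsilon$, take $M$ of order $L+1/(\sigma\sqrt\varepsilon)$. It then suffices that $L\ge C'd\log M/\varepsilon^2$ and
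\[
n=\tilde O\Big(\frac M{\sigma^2\varepsilon}+\frac M{\varepsilon^2}\Big).
\]
If the maps have random detail at all scales, the error tends to zero at a polynomial rate.

\begin{corollary}\label{cor:rate}
Fix $\alpha>1$ and $\sigma_0\in(0,1]$. Replace the perturbation in~\eqref{eq:smooth} by the sum over $l\ge1$ of independent such perturbations with $L=2^l$ and $\sigma=\sigma_02^{-\alpha l}$. Let $R$ bound the sum of the sup norms, and the sum of the total variations, of $\varphi_k^0$ and all these terms. Under the remaining assumptions of Theorem~\ref{thm:learn}, take $M=\lceil n^{1/3}\rceil$. With probability tending to one over the signs and the sample, (a) and (b) hold with
\[
\Delta=\big(d^{3\alpha}/n\big)^{2/(12\alpha+3)}\log^2n,
\]
where $C$ may also depend on $\alpha$ and $\sigma_0$.
\end{corollary}

\section{Lower Bounds}

In this section, we answer two questions: (1) whether the number of bins must grow with $d$; (2) whether another method could use far fewer samples.

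\begin{theorem}\label{thm:lower}
Consider the smoothed model with $m=2$, $R=2$, $c=1$, $v=1/10$, $\sigma\le1/20$ and $L$ divisible by $4$.
\begin{enumerate}
\item[(a)] There is an instance with conditionally independent cues, whose scores lie in a class $\F$ of ranking dimension at most $2L+2$, with the following property. With probability at least $1-4e^{-L/100}$, two $L$-step experts on conditionally independent scores from $\F$ satisfy $h_1+h_2=\Lambda$, yet $\Var(h_1-\sum_{k\in A}\Phi_k)\ge1/100$ for every $A\subseteq\{1,2\}$.
\item[(b)] If $8\le d\le L$, there are $\mu$, $T$ and a class $\F$ of ranking dimension at most $d$ with the following property. For every estimator $\hat h$ using $n\le10^{-4}\sqrt{dL}/\sigma^2$ examples, there is an instance on which $\Var(\hat h-\Lambda_1)\ge1/25$ with probability at least $1/3$ over the signs and the sample. In this instance the cues are conditionally independent, $f_k\in\F$, $\Var\Phi_k\ge v$, and $T$ leans toward the biases.
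\end{enumerate}
\end{theorem}

By (a), stability can fail when $d\ge2L+2$. Now let $L$ be a large constant multiple of $d\log d$, and let $1/d\le\sigma\le1/20$. Theorem~\ref{thm:learn} reaches any fixed accuracy with $\tilde O(d/\sigma^2)$ samples. By (b), every method needs $\Omega(d/\sigma^2)$ samples for small constant error.

\section{Conclusions and Future Work}

We have shown that, in an additive model with overlapping scores of finite ranking dimension, generic calibration maps determine the split between signal and unknown bias. Prior knowledge is then needed to name the signal, but not to isolate it. The results have several limitations. They concern binary labels and cues that the score class can rank correctly. The finite-sample bound tolerates misspecification only below the size of the offsets, and its constants grow rapidly with $m$ and $R$. We also assume that the training problem is solved globally, and we report no experiments. Efficient algorithms and a version with an unrestricted main model remain open.

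\appendix

\section{Useful Notations and Lemmas}

Constants $C$ may change from line to line. For two scores, let
\[
\mathsf d(f,g)=(\mu\otimes\mu)\big\{(x,x'):\one[f(x)\le f(x')]\ne\one[g(x)\le g(x')]\big\}.
\]
For tuples of scores, we take the maximum over coordinates. Any function of an $M$-step function and an $M'$-step function is $(M+M')$-step.

\begin{lemma}\label{lem:net}
Let $\F$ have ranking dimension at most $d$, where $d\ge1$, and let $0<\gamma\le1$.
\begin{enumerate}
\item[(i)] Every subset of $\F^r$ contains a $\gamma$-net of itself of size at most $(C/\gamma)^{dr}$, with $C$ absolute.
\item[(ii)] If $\mathsf d(f,g)\le\gamma$ and $a$ is $M$-step, then some $M$-step function $b$, with values among those of $a$, satisfies $\mu(a(f)\ne b(g))\le2M\sqrt\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under any probability measure, a class of sets of VC dimension $d$ has a $\gamma$-net of size at most $e(d+1)(2e/\gamma)^d$~\cite{haussler}. Hence $\F$ splits into at most $(C/\gamma)^d$ cells of diameter at most $\gamma$. Choosing one point of the subset in each product of cells that it meets proves (i).

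For (ii), let $t$ be a breakpoint of $a$. Put $E=\{f\le t\}$ and
\[
s=s(t)=\inf\{s':\mu(E\cap\{g>s'\})\le\sqrt\gamma\}\in[-\infty,\infty).
\]
Then $\mu(E\cap\{g>s\})\le\sqrt\gamma$. If $s>-\infty$, we also have $\mu(E\cap\{g\ge s\})\ge\sqrt\gamma$. Every $x\in E^c\cap\{g\le s\}$ and $x'\in E\cap\{g\ge s\}$ satisfy $g(x)\le g(x')$ and $f(x)>f(x')$. Therefore $\mu(E^c\cap\{g\le s\})\le\sqrt\gamma$, which is also true if $s=-\infty$. Since $s(t)$ is nondecreasing, we obtain $b$ by moving each breakpoint $t$ to $s(t)$.
\end{proof}

The second lemma says that overlapping experts cannot share a two-valued function.

\begin{lemma}\label{lem:two}
Put $q=2(m+1)^2$. Let $W$ be a $\{\pm1\}$-valued function with $|\E W|\le1/2$. Suppose that real $2M$-step functions $b_i$ satisfy $\mu(|W-\sum_{i=1}^mb_i(g_i)|>1/q)\le\varepsilon$. Then there are an index $i$ and a $\{\pm1\}$-valued $2M$-step function $b$ such that
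\[
\mu(W\ne b(g_i))\le C(m,c)\,(\varepsilon+\tau_{2M}(g)).
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1/8$. Put $s=m+1$ and $A_i=\lfloor qb_i(g_i)\rfloor\bmod8q$, and use the cyclic distance on $\mathbb Z_{8q}$. Outside a set of measure $\varepsilon$, the sum $\sum_iA_i$ is within $s$ of $qW$.

Call a vector in $\mathbb Z_{8q}^m$ \emph{good} if its sum is within $s$ of $q$ or $-q$. Let $\nu$ be the product of the marginal laws of the $A_i$. For each vector $a$ we have $c\nu(a)\le\mu(A=a)+\tau_{2M}(g)$. Thus
\[
\nu(\text{not good})\le\varepsilon':=\big(\varepsilon+(8q)^m\tau_{2M}(g)\big)/c.
\]
Draw $a,a'$ independently from $\nu$. Let $p_i$ be the probability that $a_i$ and $a_i'$ are more than $2s$ apart. For $i\ne l$, form $a^{(i)}$, $a^{(l)}$ and $a^{(il)}$ by replacing the indicated coordinates of $a$ with those of $a'$. All these vectors have law $\nu$.

Suppose that both coordinates move by more than $2s$, and that $a$, $a^{(i)}$ and $a^{(l)}$ are good. If the sum of $a$ is within $s$ of $wq$, where $w=\pm1$, then the sums of $a^{(i)}$ and $a^{(l)}$ are within $s$ of $-wq$. The sum of $a^{(il)}$ is then within $3s$ of $-3wq$. This point is at distance at least $2q>4s$ from $\pm q$, so $a^{(il)}$ is not good. By independence of the two coordinates,
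\[
p_ip_l\le4\varepsilon'\qquad(i\ne l).
\]

For each $l$, choose $z_l$ such that $A_l$ is within $2s$ of $z_l$ outside a set of $\mu$-measure at most $p_l$. Let $p_i$ be the largest of the $p_l$. Outside a set of measure $\varepsilon+mp_i$, the constant $\sum_lz_l$ is within $s+2ms<q$ of $qW$, which determines $W$. Each value of $W$ has probability at least $1/4$, so $p_i\ge1/(8m)$. Hence $p_l\le32m\varepsilon'$ for $l\ne i$. Finally, outside a set of measure $\varepsilon+\sum_{l\ne i}p_l$, the value $A_i+\sum_{l\ne i}z_l$ determines $W$ in the same way. It is a $2M$-step function of $g_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:id}}

\begin{proof}
Finite unions of classes of finite ranking dimension have finite ranking dimension. By a countable union of null sets, we may therefore fix $r$, a cue $k$ and a regularity exponent $\beta\le1$, and assume that $\F$ has ranking dimension at most $d$.

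For $g\in\F^r$, let $\mathcal A_g$ be the space of sums $\sum_ib_i(g_i)$ with square-integrable terms. If $g$ has overlap $c$, then for centered terms and a constant $b_0$,
\begin{equation}\label{eq:closed}
\Big\|b_0+\sum_ib_i(g_i)\Big\|^2\ge c\Big(b_0^2+\sum_i\|b_i(g_i)\|^2\Big).
\end{equation}
In that case $\mathcal A_g$ is closed. Let $\Pi_g$ be the orthogonal projection onto $\mathcal A_g^\perp$. Define the bounded operator $O_g:L^2[0,1]\to L^2(\mu)$ by $O_gw=\Pi_g\,w(U_k)$.

\emph{Step 1: almost surely, $O_g$ has finite rank for every $g$ that carries an exact ensemble.} Fix an integer $p>10dr/\beta$. If $O_g$ has infinite rank, then density of the span gives indices $j_1,\dots,j_p$ and an integer $t$ such that
\[
\Big\|\sum_{l=1}^pz_lO_ge_{kj_l}\Big\|\ge|z|/t\qquad\text{for all }z\in\mathbb R^p.
\]
Fix these indices and $t$, and let $\Theta$ be the set of tuples satisfying this inequality. There are countably many such sets, and they are not random.

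For a fixed $g\in\Theta$, condition on all coefficients except $\xi_{kj_1},\dots,\xi_{kj_p}$. The values of these $p$ coefficients for which $\|\Pi_g\Phi\|\le\varepsilon$ form a set of diameter at most $2t\varepsilon$. Their joint density is bounded, so $\Pr(\|\Pi_g\Phi\|\le\varepsilon)\le C\varepsilon^p$, uniformly over $g\in\Theta$.

Let $\Theta_M\subseteq\Theta$ be an $M^{-10}$-net of size $O(M^{10dr})$. Suppose that some $g\in\Theta$ carries an exact ensemble with exponent $\beta$, and let $\tilde g\in\Theta_M$ be within $M^{-10}$ of $g$. By Lemma~\ref{lem:net}(ii), transferring an $M$-step function bounded by $M$ from $g_i$ to $\tilde g_i$ changes it by at most $2M(2M^{-4})^{1/2}\le3/M$ in norm. Hence $\|\Pi_{\tilde g}\Phi\|\le4rM^{-\beta}$ for all large $M$. The probability that some member of $\Theta_M$ satisfies this bound is $O(M^{10dr-\beta p})$, which tends to zero. The event that this happens for all large $M$ is therefore null.

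\emph{Step 2: if $g$ has overlap $c>0$ and $O_g$ has finite rank, then $U_k$ is a function of one $g_i$.} Let $V=\ker O_g$. Then $V^\perp$ is finite-dimensional, and $w(U_k)\in\mathcal A_g$ for $w\in V$. Divide $[0,1]$ into $K>2/c$ equal intervals. Lyapunov's convexity theorem states that a finite-dimensional atomless vector measure has convex range. So each interval splits into two sets on which the constant $1$ and every function in $V^\perp$ have equal integrals. This gives mean-zero functions $w_1,\dots,w_K\in V$ such that $w_j=\pm1$ on the $j$th interval and $w_j=0$ elsewhere.

For $\zeta\in\{\pm1\}^K$, the function $W_\zeta=\sum_j\zeta_jw_j(U_k)$ lies in $\mathcal A_g$, has mean zero and takes the values $\pm1$. By overlap, its additive representation also takes only these values under the product of the marginals. A sum of independent variables with two nonconstant terms has at least three support points. Thus $W_\zeta$ is a function of a single score $g_{i(\zeta)}$.

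If $i(\zeta)\ne i(\zeta')$, overlap gives $\mu(W_\zeta\ne W_{\zeta'})\ge c/2$. Changing one sign changes $W_\zeta$ on a set of measure $1/K<c/2$, so $i(\zeta)$ does not depend on $\zeta$. When $\zeta$ and $\zeta'$ differ only at $j$, the function $|W_\zeta-W_{\zeta'}|/2$ indicates that $U_k$ lies in the $j$th interval. So one score determines the interval containing $U_k$. Some index $\pi(k)$ does this for infinitely many $K$, and then $U_k$ is a function of $g_{\pi(k)}$.

\emph{Step 3.} Apply the above to every $k$. Each $h_i-\sum_{\pi(k)=i}\Phi_k$ is a square-integrable function of $g_i$, and the sum of these functions is constant. By~\eqref{eq:closed}, each of them is constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
For a sign array $\zeta$, write $\Phi^\zeta$ for the corresponding function $\Phi$. With $q$ as in Lemma~\ref{lem:two}, define
\[
G_g(\zeta)=\inf\Big\{\mu\Big(\big|\Phi^\zeta-\sum_ib_i(g_i)\big|>\sigma/q\Big):b_i\text{ real and $M$-step}\Big\}.
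\]
Let $\bar G_g$ be its average over $\zeta$.

\emph{Step 1: scores that fit the realized signs can fit typical signs.} Changing one of the $mL$ signs changes $G_g$ by at most $1/L$. McDiarmid's inequality gives
\[
\Pr\big(G_g(\xi)\le\bar G_g-u\big)\le\exp(-2u^2L/m).
\]
Apply this to an $M^{-4}$-net of $\F^m$, of size at most $(CM^4)^{dm}$. By Lemma~\ref{lem:net}(ii), replacing $g$ by its net point changes $G_g(\zeta)$ by at most $2m/M$ for every $\zeta$. So with probability at least $1-1/L$,
\[
\bar G_g\le G_g(\xi)+C\sqrt{d\log M/L}\qquad\text{for all }g\in\F^m.
\]
Fix such signs and any $g,h$ as in the theorem. Let $\delta$ be the sum of the three terms in its bound, and note that $L^{-1/2}\le C\delta$. Chebyshev's inequality gives $G_g(\xi)\le q^2\Var(\sum_ih_i-\Lambda)/\sigma^2$. Hence $\bar G_g\le C\delta$. From now on $g$ is fixed and all signs are drawn afresh.

\emph{Step 2: one score computes typical sign patterns of cue $k$.} Let $J$ be the index of the bin containing $U_k$, and put $W_\zeta=\zeta_{kJ}$. Define
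\[
\varepsilon_i(\zeta)=\inf\{\mu(W_\zeta\ne b(g_i)):b\text{ is $2M$-step and $\{\pm1\}$-valued}\}.
\]
Let $\zeta^-$ be $\zeta$ with row $k$ negated, so that $\Phi^\zeta-\Phi^{\zeta^-}=2\sigma W_\zeta$. Subtract nearly optimal approximations of these two functions and divide by $2\sigma$. This gives the approximation required in Lemma~\ref{lem:two}, with $\varepsilon=G_g(\zeta)+G_g(\zeta^-)+\delta$. The condition $|\E W_\zeta|\le1/2$ fails with probability at most $4/L$. Therefore $\E_\zeta\min_i\varepsilon_i(\zeta)\le C\delta$.

Each $\varepsilon_i$ depends on $L$ signs and changes by at most $1/L$ when one is flipped. Its variance is at most $1/(4L)$ by the Efron--Stein inequality. Thus
\[
\min_i\E_\zeta\varepsilon_i\le\E_\zeta\min_i\varepsilon_i+\frac m{2\sqrt L}\le C\delta .
\]
Let $\pi(k)$ attain the minimum on the left.

\emph{Step 3: that score computes $\Phi_k$.} Draw $K=\lceil24\log L\rceil$ independent arrays $\zeta^1,\dots,\zeta^K$. Give bin $j$ the codeword $(\zeta^t_{kj})_{t\le K}$. By Hoeffding's inequality, two given codewords differ in fewer than $K/4$ places with probability at most $e^{-K/8}\le L^{-3}$. So all pairs differ in at least $K/4$ places with probability at least $3/4$. By Markov's inequality, $K^{-1}\sum_t\varepsilon_{\pi(k)}(\zeta^t)\le C\delta$ with probability at least $1/2$. Fix arrays with both properties.

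Predict each $W_{\zeta^t}$ by a $2M$-step function of $g_{\pi(k)}$ with error at most $\varepsilon_{\pi(k)}(\zeta^t)+\delta$. Let $\hat J$ index the codeword nearest to these predictions. If $\hat J\ne J$, at least $K/8$ predictions are wrong, so $\mu(\hat J\ne J)\le C\delta$. Then $\psi_k=\varphi_k(\hat J/L)$ is a $2MK$-step function of $g_{\pi(k)}$, bounded by $R+1$. The oscillations of $\varphi_k$ within the bins sum to at most $R$. Consequently
\begin{equation}\label{eq:psi}
\|\Phi_k-\psi_k\|^2\le R^2/L+(2R+2)^2\mu(\hat J\ne J)\le C\delta.
\end{equation}

\emph{Step 4: the remainders cannot cancel.} Let $D_i=h_i-\sum_{\pi(k)=i}\psi_k$, shifted to have median zero, and let $D=\sum_iD_i$. Each $D_i$ is bounded by a constant $B$. It is an $N$-step function of $g_i$, since $M+2mMK\le N$. By~\eqref{eq:psi} and $\sigma\le1$, we have $\Var D\le C\delta$.

Write $\tau=\tau_N(g)$. We may assume $\tau\le c2^{-m-1}$, since otherwise the theorem follows from boundedness. The events $\{D_i\ge0\text{ for all }i\}$ and $\{D_i\le0\text{ for all }i\}$ then each have measure at least $c2^{-m-1}$. Chebyshev's inequality gives $(\E D)^2\le C\Var D$. For $t>0$, considering the event that $D_i>t$ and all other $D_l\ge0$ shows that
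\[
c2^{1-m}\mu(D_i>t)\le\mu(D>t)+\tau.
\]
The same holds for $-D_i$ and $-D$. Integrating against $2t\,dt$ on $[0,B]$ gives $\E D_i^2\le C(\E D^2+\tau)\le C\delta$. Together with~\eqref{eq:psi}, this proves the theorem.
\end{proof}

\section{Proofs of Theorem~\ref{thm:learn} and Corollary~\ref{cor:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We treat the case with $\Lambda'$ and $\eta$, which includes $\eta=0$. All functions involved are bounded, so we may assume that $\Delta$ is smaller than a suitable constant. In particular, $n$ is large. Let $P$ and $P_n$ be the training distribution and its empirical measure.

\emph{Uniform convergence.} On any $2n$ points, $\F$ induces at most $(4n^2+1)^d$ orderings with ties, by Sauer's lemma. An $N$-step function cuts an ordering into blocks in at most $(2n+1)^N$ ways. Rounding its bounded values to a grid of mesh $1/(Cn)$ leaves at most $(Cn)^N$ choices.

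Let $\mathcal U$ consist of the indicators and their products in the definition of $\tau_N$, the functions $h_i$, $T-h_i$ and $e^{h_i}$, and the differences $u_H$ between the cross-entropy losses of $H=\sum_ih_i$ and $\Lambda'$. For part (a), omit $T$. By the count above, $\mathcal U$ and its squares have sup-norm $1/n$-covers of log-size at most $C(d+N)\log n\le Cn\rho$ on any $2n$ points.

For a $[0,1]$-valued class with such covers of size $\mathcal N$ and $n\ge16$, Theorem~6 of~\cite{mp} states that, with probability at least $1-\omega$, every member satisfies
\[
Pu-P_nu\le\sqrt{18V_n(u)\,t/n}+15t/(n-1),\qquad t=\log(10\mathcal N/\omega),
\]
where $V_n$ is the sample variance. Apply this, after rescaling, to $\pm u$ and $\pm u^2$. The bound for $u^2$ gives $P_nu^2\le2Pu^2+C\rho$. Hence
\begin{equation}\label{eq:unif}
|Pu-P_nu|\le C\big(\sqrt{\rho\,Pu^2}+\rho\big)\qquad(u\in\mathcal U).
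\end{equation}
At least $n/4$ examples have $Y=0$, except with probability $e^{-n/8}$. Conditioning on the labels gives the same bound for $\E$ and $\widehat\E$. We choose the constants so that all these bounds hold with probability at least $1-1/n$. In particular, $\hat\tau_N$ and all empirical variances used by the framework are within $C\sqrt\rho$ of their population values.

\emph{Part (a).} Since $\varphi_k^0$ has bounded variation and $M\ge2L$, there is an $M$-step expert $h_k^*$ on $f_k$ that is almost everywhere within $C/M$ of $\Phi_k-m^{-1}\log\E e^\Phi$. It can be taken bounded by $2R+2$. We have $\tau_N(f)=0$ and $\Var h_k^*\ge v-C/M$, so these experts satisfy~\eqref{eq:constraints}. Let $H^*$ be their sum, and let $\hat H$ be the sum of the fitted experts.

The cross-entropy is $1$-Lipschitz in the logit. On a bounded range, its second derivative lies between positive constants. Thus $Pu_H$ is comparable to $P(H-\Lambda')^2$, and $Pu_H^2\le CPu_H$. By~\eqref{eq:unif}, $|Pu_H-P_nu_H|\le Pu_H/2+C\rho$. Therefore
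\[
Pu_{\hat H}\le3Pu_{H^*}+C\rho\le C(M^{-2}+\eta^2+\rho).
\]
Since $\mu$ is at most twice the input law, $\Var(\hat H-\Lambda)$ obeys the same bound. The fitted scores also satisfy $\tau_N\le C\sqrt\rho$. Theorem~\ref{thm:stable} now gives a map $\pi$ with error at most $C\Delta$. Each fitted expert has variance at least $v/4>C\Delta$, so every $\pi^{-1}(i)$ is nonempty. Hence $\pi$ is a permutation.

\emph{Part (b).} By (a), $|\widehat\Var(T-h_k)-\Var(T-\Phi_k)|\le C\sqrt\Delta<v/2$ for every $k$. So $h_1$ is selected. Put $\kappa=\E(h_1-\Lambda_1)$. Then $\|h_1-\kappa-\Lambda_1\|\le C\sqrt\Delta$. Since $\E e^{\Lambda_1}=1$, boundedness and uniform convergence give $|\log\widehat\E e^{h_1}-\kappa|\le C\sqrt\Delta$. This proves $\|\hat h-\Lambda_1\|^2\le C\Delta$. The test bound follows from the Lipschitz property of the loss and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
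We may assume $d^{3\alpha}\le n$. Let $L$ be a power of two within a factor $2$ of $(dn^{4/3})^{1/(4\alpha+1)}$. Since $\alpha>1$, we have $2\le L\le M/2$ for large $n$. Conditioning on the signs at all other scales gives the model~\eqref{eq:smooth} with $\sigma=\sigma_0L^{-\alpha}$. With probability at least $1-1/L-1/n$, Theorem~\ref{thm:learn} bounds the error by
\[
C\big(\sqrt{d/L}+L^{2\alpha}n^{-2/3}+n^{-1/3}\big)\log^2n.
\]
Substituting $L$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (a)]
Let $\mu$ be uniform on $[0,1]^2$, let the scores be the two coordinates, and let $\varphi_k^0=\one_{(1/2,1]}$. By Hoeffding's inequality, with probability at least $1-4e^{-L/100}$, the bins with positive sign have measure at least $1/5$ in each half of each coordinate. Choose subsets $E_k^+$ and $E_k^-$ of these bins, of measure $1/5$, in the upper and lower halves of coordinate $k$.

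On both $E_1^+\times E_2^-$ and $E_1^-\times E_2^+$ we have $\Phi=1+2\sigma$. Let $S_\xi$ be a measure-preserving involution that exchanges these two sets and fixes all other points. It preserves $\mu$ and $\Lambda$, so the scores $f_k\circ S_\xi$ are conditionally independent. The $L$-step experts $h_k=\Phi_k\circ S_\xi-\frac12\log\E e^\Phi$ sum to $\Lambda$.

We have $\Var(h_1-\Phi_1)=2/25$. For $A\ne\{1\}$, the standard deviation of $h_1-\sum_{k\in A}\Phi_k$ is at least $1/2-\sigma-\sqrt{2/25}>1/10$. Let $\F$ contain the true scores and these scores for all $\xi$. Then $|\F|\le2^{2L+2}$, which bounds the ranking dimension.
\end{proof}

\begin{proof}[Proof of (b)]
Under $\mu$, let $X$ consist of fair bits $u_1,u_2,u_3$ and uniform variables $z_\theta,z'_\theta\in[0,1]$ for $\theta\in[2^{d-2}]$, all independent. Consider two families of instances indexed by $\theta$:
\begin{align*}
\text{I:}\quad&X^1=(u_1,u_2,z),&&X^2=(u_3,z'),&&f_1=2u_1+u_2+z_\theta,&&f_2=u_3+z'_\theta;\\
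\text{II:}\quad&X^1=(u_1,z),&&X^2=(u_2,u_3,z'),&&f_1=u_1+z_\theta,&&f_2=2u_2+u_3+z'_\theta.
\end{align*}
In both, $\varphi_k^0(U_k)$ is the sum of the bits in cue $k$. Let $\F$ consist of these $2^d$ scores, and let $T=u_3$. The offsets change each standard deviation by at most $1/20$. It follows that $\Var\Phi_k\ge v$ and that $T$ leans toward the bias. The tighter case is family II, where $(2^{-1/2}-0.05)^2-0.55^2>0.1$.

The difference between a signal logit from family I and one from family II has standard deviation at least $1/2-2\sigma\ge2/5$. So an estimate with $\Var(\hat h-\Lambda_1)<1/25$ identifies the family. Without offsets, all instances have the same law $P^0$, whose class-$1$ law is $P_1^0\propto e^{u_1+u_2+u_3}\mu$. It suffices to show that, in either family, the law of the sample averaged over $\theta$ and $\xi$ is within $1/6$ of $(P^0)^{\otimes n}$ in total variation. Every test between the families then has average error at least $1/3$.

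Fix a family. Let $W_k$ be the sign of the bin containing $U_k$, let $\bar w_k$ be its mean under $P_1^0$, and put $s=\tanh\sigma$. Relative to $P^0$, one example has density $1$ on class $0$ and $\prod_k(1+sW_k)/(1+s\bar w_k)$ on class $1$. For independent draws $(\theta,\xi)$ and $(\theta',\xi')$, the inner product of these densities is
\[
\frac12+\frac12\prod_{k=1}^2\Big(1+\frac{s^2\Cov(W_k,W_k')}{(1+s\bar w_k)(1+s\bar w_k')}\Big)\le\exp\Big(2\sigma^2\sum_k|\Cov(W_k,W_k')|\Big),
\]
with covariances under $P_1^0$.

The bits divide the bins of the two cues into six blocks, each with at least $L/4$ bins. Let $V$ be the sum of the squares of the twelve block averages of $\xi$ and $\xi'$. Let $p_{kj}\le4/L$ be the $P_1^0$-probability of bin $j$ of cue $k$, and put $Z=\sum_k|\sum_jp_{kj}\xi_{kj}\xi'_{kj}|$. If $\theta\ne\theta'$, then $W_k$ and $W_k'$ are independent given the bits, and their conditional means are block averages. If $\theta=\theta'$, their covariance is $\sum_jp_{kj}\xi_{kj}\xi'_{kj}-\bar w_k\bar w_k'$. Thus
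\[
\sum_k|\Cov(W_k,W_k')|\le V+\one[\theta=\theta']\,Z.
\]
The block averages are independent and sub-Gaussian with variance proxy $4/L$, and so are the two sums in $Z$. Taking expectations over the signs,
\[
\E e^{tV}\le(1-8t/L)^{-6}\quad(0\le t<L/8),\qquad \E e^{tZ}\le4e^{4t^2/L}.
\]
Put $\lambda=2n\sigma^2\le2\cdot10^{-4}\sqrt{dL}$. By the Cauchy--Schwarz inequality, the $\chi^2$-divergence of the averaged law from $(P^0)^{\otimes n}$ satisfies
\[
1+\chi^2\le(1-8\lambda/L)^{-6}+2^{3-d}(1-16\lambda/L)^{-3}e^{8\lambda^2/L}\le1.05,
\]
where we used $8\le d\le L$. The total variation distance is at most $\frac12\sqrt{\chi^2}<1/6$.
\end{proof}

\end{document}
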